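# The Exact Generation Error of Continuous Language Flows under Token Identity Squared Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous language flows generate text by denoising token embeddings, and recent work trains them with the Brier loss on token identities. The existing analysis bounds the velocity error but does not reach the generated distribution. We determine what Brier accuracy guarantees about that distribution. For vocabulary size $V$, embedding dimension $d$ and sequence length $L$, let $K(b)$ be the smallest per-token KL error that can be guaranteed for every text distribution and every predictor with excess Brier risk at most $b$. We optimize over all samplers, all noise schedules and all embedding tables of aspect ratio at most $V^{\log V}$. As $V\to\infty$ with $L\gg d+\log V$, $b=V^{-o(1)}$ and $b\ll\min\{1,(\log V)/d\}$, we prove

$$K(b)=(1+o(1))\,d\log\cosh\Big(\frac{\log V}{d}\Big).$$

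Squared supervision therefore has an error floor, which is about $(\log V)^2/(2d)$ when $d\gg\log V$. In that regime it is attained by random embeddings and a stochastic sampler that makes $O(d/\log V)$ network calls and reads only the largest $O(d/\log V)$ probabilities at each position. At the same Brier accuracy, autoregressive, masked and uniform diffusion models can lose $(1-o(1))\log V$ nats per token.

## 1 Introduction

A continuous language flow predicts token probabilities from noisy embeddings and follows the probability-weighted embedding. LangFlow trains this predictor with cross-entropy (CE) [1], and ConvergeFlow trains it with the mean squared error (MSE) of the weighted embedding [2]. Token Identity Brier Flow (TIBF) uses the squared error of the probability vector itself [3]. The true posterior minimizes all three objectives, so their differences concern the errors they tolerate.

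The Brier loss tolerates almost any error among unlikely tokens. Uniform distributions on two disjoint sets of $m$ tokens are at squared distance only $2/m$. A predictor can thus have a tiny excess risk while misplacing the whole tail of the vocabulary. Jiang et al. [3] bound the velocity error through the spectral norm of the embedding table, which costs a factor of order $V/d$ or more. This leaves open whether Brier accuracy controls generation at large vocabulary sizes.

We answer this question with matching upper and lower bounds. Along a Gaussian path, the true token gains posterior mass gradually, so the loss sees it before it is chosen. Errors made earlier act only through a $d$-dimensional average of many embeddings. We compute how much information can pass through this early stage.

The paper makes three contributions.

1. **An optimal sampler.** For large $V$ and $d$ at least a constant multiple of $\log V$, random embeddings and a thresholded readout give per-token KL error at most $(1+\epsilon)d\log\cosh(\log V/d)+O_\epsilon(b\log V)$. No assumption is made on the text distribution or on the smoothness of the predictor (Theorem 1).

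2. **A matching lower bound.** For $L\gg d+\log V$ and $b=V^{-o(1)}$, no sampler, schedule or table of aspect ratio at most $V^{\log V}$ improves the first term. Both terms are optimal up to constants whenever $b\ge V^{-1+\beta}$ for a fixed $\beta>0$ (Theorem 2).

3. **Comparisons.** For each frozen normalized table and long sequences, we determine the optimal error up to a factor depending on $\log V$ and the token separation. We also show that Brier risk can miss verbatim copying, and we separate continuous flows from discrete models (Section 4).

All results are worst-case statements, and the hard distributions may depend on the table. The lower bounds cover ODE samplers. The upper bounds use stochastic samplers.

## 2 Background and Problem Formulation

### 2.1 Gaussian Observations of Token Sequences

Write $H=\log V$, with natural logarithms, and assume $1\le d\le V$. A table $E\in\mathbb R^{V\times d}$ has distinct rows $e_v$ and minimum separation $\Delta$. It is *normalized* if all rows have norm one. It is *admissible* if its aspect ratio $\operatorname{diam}(E)/\Delta$ is at most $V^{\log V}$.

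Let $Y\sim P$ be a sequence in $[V]^L$, and let $X$ have rows $e_{Y_\ell}$. At signal-to-noise ratio $t\ge0$ we observe

$$Z_t=tX+B_t,\tag{1}$$

where $B$ is an independent standard Brownian motion. This is the Gaussian path of [3], multiplied by $\alpha_\gamma/\sigma_\gamma^2$, at $t=e^{-\gamma}$. Rescaling the table only rescales time.

Given $Z_t$, the earlier path is a Brownian bridge independent of $Y$. The token posterior $q_\ell(t)=\Pr(Y_\ell=\cdot\mid Z_t)$ is therefore a martingale in the filtration $\mathcal F_t$ generated by $Z$.

### 2.2 From Posterior Fitting to Generation

A predictor $p$ returns probability vectors $p_\ell(Z_t,t)$. Its excess Brier risk is

$$\mathcal E_t(P,p)=\frac1L\sum_{\ell=1}^L\mathbb E\|p_\ell(Z_t,t)-q_\ell(t)\|^2,\qquad \mathcal E_\nu=\int\mathcal E_t\,\nu(dt),\tag{2}$$

where the schedule $\nu$ is a probability measure on noise levels. Up to normalization of the loss weight, $\mathcal E_\nu$ is the posterior fitting error in [3, Proposition 1].

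A sampler is any map from predictors $p$ to distributions $R(p)$ on $[V]^L$. It may know $E$, $\nu$ and $b$, and it may use unlimited computation. Define

$$K_E(b)=\inf_{\nu,R}\ \sup_{(P,p):\ \mathcal E_\nu(P,p)\le b}\frac{\mathrm{KL}(P\,\|\,R(p))}{L},\qquad K(b)=\inf_{E\text{ admissible}}K_E(b).\tag{3}$$

The ratio in (3) is the excess log-perplexity of the generator on the data.

### 2.3 The Spectral Bound and the Problem Addressed

Let $E_c$ be the centered table. The estimate in [3] is $\|E^\top(p-q)\|^2\le\|E_c\|_{\mathrm{op}}^2\|p-q\|^2$. Every table satisfies

$$\|E_c\|_{\mathrm{op}}^2\ge\|E_c\|_F^2/d\ge(V-1)\Delta^2/(2d).$$

The standard sampling bound (Lemma 1) has a horizon of order $H/\Delta^2$, so this estimate yields at best an error of order $bHV/d$. That is no better than guessing uniformly once $b\ge d/V$.

The quantity that replaces it is

$$\Phi=d\log\cosh(H/d).$$

We use the elementary bounds

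$$\frac{H^2}{2(d+H)}\le\Phi\le\min\Big\{H,\frac{H^2}{2d}\Big\},\qquad \Phi\ge H-d\log2,\tag{4}$$

and the fact that $r^{-2}\log\cosh r$ is decreasing.

## 3 Method

### 3.1 Thresholded Readout

We trust predicted probabilities only above a threshold $\theta$. The remaining mass is assigned to $z/(d+t)$, the posterior mean under a Gaussian prior with covariance $I_d/d$. At a position with state $z\in\mathbb R^d$, the readout is

$$a(p,z,t)=\sum_v(p_v-\theta)_+\,e_v+\Big(1-\sum_v(p_v-\theta)_+\Big)\frac{z}{d+t}.\tag{5}$$

It depends on at most $1/\theta$ entries of $p$.

Fix a step $h$ and a horizon $T=Nh$. Starting from $\widehat Z_0=0$, update all positions by

$$\widehat Z_{k+1,\ell}=\widehat Z_{k,\ell}+h\,a\big(p_\ell(\widehat Z_k,kh),\widehat Z_{k,\ell},kh\big)+\sqrt h\,\xi_{k,\ell},\qquad 0\le k<N,\tag{6}$$

with independent standard Gaussian vectors $\xi_{k,\ell}$. Finally, at each position independently, output $v$ with probability proportional to $\exp\langle e_v,\widehat Z_{N,\ell}\rangle$.

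**Theorem 1 (Generation from the largest probabilities).** For every $\epsilon\in(0,1)$ there is $C$ with the following property. Let $V\ge C$ and $d\ge\epsilon H$, and draw the rows of $E$ independently and uniformly from the unit sphere. There are $\theta,h,N$ with $1/\theta\le Cd/H$ and $N\le Cd/H$ such that, with probability at least $1-1/V$, the table is admissible and

$$\frac{\mathrm{KL}(P\,\|\,R(p))}{L}\le(1+\epsilon)\Phi+CH\,\mathcal E_\nu(P,p)\tag{7}$$

simultaneously for all $L$, $P$ and $p$. Here $\nu$ is uniform on $\{0,h,\dots,(N-1)h\}$.

The proof, in Appendix A, rests on a trade-off. The Gaussian substitute in (5) is poor only when the context says a lot about the embedding of an unlikely token. In that case the token soon crosses the threshold. The error can be large or long-lasting, but not both.

### 3.2 The Optimal Generation Error

**Theorem 2 (Exact error floor).**

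(a) For every $\epsilon\in(0,1)$ there are $c,C>0$ such that, whenever $V\ge C$, $L\ge C(d+H)$ and $V^{-c}\le b\le c\,\Phi/H$,

$$\boxed{\ (1-\epsilon)\,\Phi\ \le\ K(b)\ \le\ (1+\epsilon)\,\Phi.\ }\tag{8}$$

(b) For every $\beta\in(0,1)$ there are $c,C>0$ such that, whenever $V\ge C$, $L\ge C(d+H)$ and $V^{-1+\beta}\le b\le1$,

$$c\,(\Phi+bH)\le K(b)\le C\,(\Phi+bH).\tag{9}$$

The lower bounds hold even if the predictor must satisfy $\mathcal E_t\le b$ at every noise level.

By (4), $\Phi/H$ has order $\min\{1,H/d\}$, so part (a) gives the limit in the abstract. Part (b) describes a plateau. Once $b$ reaches $\Phi/H$, reducing it to $V^{-1+\beta}$ improves the guarantee by only a constant factor. Within the range of part (b), $K(b)\to0$ if and only if $d/H^2\to\infty$ and $bH\to0$.

The lower bound, in Appendix B, hides a message in the text distribution. The message can be decoded from the noisy sequence while every single token is still very uncertain. Before that time the Brier loss barely penalizes ignorance of the message. Afterwards the predictor reads it from its input. One predictor is therefore accurate for all messages, and no sampler can tell which was intended. Concavity of entropy power shows that every admissible table leaves room for $(1-o(1))\Phi$ nats of message per token.

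## 4 Comparisons

### 4.1 Frozen Embeddings

TIBF keeps a pretrained table fixed. For such a table, define

$$\omega_E(b)=\sup_{p\ne q}\ \|E^\top(p-q)\|^2\min\Big\{1,\frac{b}{\|p-q\|^2}\Big\},$$

where $p$ and $q$ range over probability vectors.

**Theorem 3 (Any frozen table).** There is a universal $c>0$ such that, for $V\ge48$, every normalized $E$, every $b\in[1/V,1]$ and all sufficiently large $L$,

$$c\,\omega_E(b)\le K_E(b)\le32H\Delta^{-2}\,\omega_E(b).$$

The upper bound holds for every $L$ and uses the ordinary readout $E^\top p$ in (6).

Clustered embeddings can therefore be much worse than random ones. If two disjoint groups of $m$ tokens have centroids at distance $\delta$, then $K_E(b)\ge c\delta^2$ for $b\ge2/m$ and large $L$, whatever the dimension.

MSE and CE have no such floor. MSE is exactly the first term of Lemma 1 for the ordinary readout, and CE controls that term through $\|E^\top(p-q)\|^2\le2\,\mathrm{KL}(q\|p)$.

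### 4.2 Verbatim Repetition

**Corollary 1 (Copying can go undetected).** For every $\beta\in(0,1)$ there is $C$ with the following property. Let $V\ge C$, let $L\ge C(d+H)$ be even, and let $E$ be admissible. There are a set $S$ of at least $V/(CH^3)$ tokens and one predictor with $\sup_t\mathcal E_t\le V^{-1+\beta}$ on both of these distributions:

- All tokens are independent and uniform on $S$.
- The first half is independent and uniform on $S$, and the second half copies it.

Jiang et al. report more repeated 4-grams under Brier training than under MSE or CE on OpenWebText, though not on LM1B [3]. The corollary shows that a small Brier error cannot exclude wrong repetition statistics. It does not establish the cause of their observation.

### 4.3 Autoregressive and Discrete Diffusion Models

Consider a corruption that independently keeps each token or replaces it with a draw from a fixed distribution on $[V]\cup\{\mathrm{mask}\}$. The keep probabilities may depend on position and time. This includes autoregression, masked diffusion and uniform diffusion. Define the excess Brier risk of the clean-token predictor as in (2).

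**Proposition 1 (Discrete corruption).** For every such corruption, every $L$ and every $b\in(0,1]$, every sampler has worst-case per-token KL error at least $\log(Vb^2/24)$. This holds even if the excess Brier risk is at most $b$ at every position and noise level.

For example, take $b=H^{-2}$ and $d=\lceil H^3\rceil$. The discrete models can lose $(1-o(1))H$ nats per token, while the flow of Theorem 1 loses $O(1/H)$. Appendix C proves the results of this section.

## 5 Related Work

### 5.1 Continuous Language Flows and Scoring Rules

The closest work is TIBF [3], which introduced the objective and the spectral bound studied here. ConvergeFlow studies convergence of trajectories to token embeddings [2]. Lee et al. [4] give CE-based guarantees for one-hot flows with Lipschitz predictors. For one-hot tables, Brier loss and MSE coincide. Shao et al. [5] train autoregressive models with the Brier score, and $K(b)$ is a minimax analogue of the calibration functions for surrogate losses [6].

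### 5.2 Sampling Guarantees and Lower Bounds

Lemma 1 is the usual Girsanov argument in stochastic localization coordinates [7, 8]. Vocabulary-independent bounds for discrete diffusion [9] assume small score-based losses, so they are compatible with Proposition 1.

Xun and Price [10] and Chen and Wang [11] use random codes and approximate oracles that reveal nothing at high noise. They bound the number of queries a sampler needs. Our lower bounds allow complete knowledge of the predictor.

### 5.3 Information-Theoretic Tools

Lemma 4 adapts superposition coding [12] and Shannon's threshold decoder. Mixed $\ell_1$–$\ell_2$ bounds like (A.4) are familiar from compressed sensing [13], although we need the sharp coefficient of the $\ell_1$ term. Besides textbook facts, the proofs use Costa's concavity theorem [14] and a Gaussian convexity theorem of W.-K. Chen [15]. Both are stated in Appendix B.1.

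## 6 Conclusion

For long sequences and large vocabularies, the worst-case cost of squared identity supervision is asymptotically $d\log\cosh(\log V/d)$ nats per token throughout the accuracy range of Theorem 2(a). A flow can reproduce the tail of a language from its largest predicted probabilities when $d\gg(\log V)^2$, and in that range this dimension is necessary. The constants are not optimized, so the theorem does not certify numerical values at current model sizes. Short sequences, and tables chosen after the data distribution, remain open.

## Appendix A. Analysis of the Sampler

### A.1 From Readout Error to KL Error

At a time $t>0$, let $f_v$ be the density of $\mathcal N(te_v,tI_d)$, and let $\mathbb E_v$ denote expectation under it. Since $\log(1+x)\le\sqrt x$, every table satisfies

$$\mathbb E_v\log\sum_u\frac{f_u}{f_v}\le\sum_{u\ne v}\int\sqrt{f_uf_v}\le Ve^{-t\Delta^2/8}.\tag{A.1}$$

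**Lemma 1.** Let $E$ be normalized and $m_t=\mathbb E[X\mid Z_t]$. Run (6) with any measurable drifts $a_k(\widehat Z_k)\in\mathbb R^{L\times d}$ of at most linear growth. The output law $R$ satisfies

$$\frac{\mathrm{KL}(P\|R)}L\le\frac h{2L}\sum_{k<N}\mathbb E\|m_{kh}-a_k(Z_{kh})\|_F^2+\frac h2+Ve^{-T\Delta^2/8}.$$

*Proof.* In its own filtration, $Z$ is a Brownian motion with drift $m_t$. Interpolate (6) with piecewise constant drift. By Girsanov's theorem, the divergence between the two path laws is

$$\frac12\sum_k\int_{kh}^{(k+1)h}\mathbb E\|m_t-a_k(Z_{kh})\|_F^2\,dt.$$

As $m$ is a martingale, the integrand equals $\mathbb E\|m_t-m_{kh}\|_F^2+\mathbb E\|m_{kh}-a_k(Z_{kh})\|_F^2$. The first terms contribute at most $\frac h2\mathbb E\|m_T-m_0\|_F^2\le hL/2$.

The conditional divergence of the final decoding step is at most its expected negative log-probability of $Y$. For equal norms this is bounded at each position by (A.1) at $t=T$. The chain rule and data processing finish the proof. ∎

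### A.2 Geometry of Random Tables

For the rest of this appendix, fix $\epsilon\in(0,1)$ and assume that $V$ is large and $r=H/d\le1/\epsilon$. Constants $C$ depend only on $\epsilon$. Put

$$D=e^{-2(1+\epsilon)r}\ge1/C,\qquad\rho^2=1-D\le4r.$$

**Lemma 2.** With probability at least $1-1/V$, a table of independent uniform unit vectors satisfies $\Delta^2\ge e^{-12r}$ and

$$\sum_v\big(\langle e_v,u\rangle^2-\rho^2\big)_+\le C\quad\text{for every unit vector }u.\tag{A.2}$$

*Proof.* For fixed $u$, the variable $|\langle e_v,u\rangle|$ has density proportional to $(1-s^2)^{(d-3)/2}$. Substituting $1-s^2=(1-x^2)(1-y^2)$ and using $y\le s$ gives

$$\Pr(|\langle e_v,u\rangle|>x)\le(1-x^2)^{(d-1)/2}.$$

Take $1-x^2=V^{-6/(d-1)}$ and apply a union bound over pairs. Except with probability $1/(2V)$, we get $\Delta^2\ge2(1-x)\ge1-x^2\ge e^{-12r}$.

Next let $\rho_0^2=1-V^{-2/(d-1)}$. For large $V$ we have $\rho_0^2\le1-e^{-(2+\epsilon)r}$. The ratio $\rho^2/(1-e^{-(2+\epsilon)r})$ extends continuously to $r\in[0,1/\epsilon]$ and exceeds one there. Hence $(1+\kappa)^3\rho_0^2\le\rho^2$ for some $\kappa=\kappa(\epsilon)>0$.

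Since $1-(\rho_0+s)^2\le(1-\rho_0^2)(1-s^2)$, the excess $A_v=(|\langle e_v,u\rangle|-\rho_0)_+$ satisfies $\Pr(A_v>s)\le V^{-1}e^{-(d-1)s^2/2}$. Integrating gives $\mathbb Ee^{(d-1)A_v^2/4}\le1+1/V$. By independence,

$$\Pr\Big(\sum_vA_v^2>C_0^2\Big)\le e^{1-(d-1)C_0^2/4}.$$

Take a net of the sphere with mesh $\kappa/(1+\kappa)$ and at most $C^d$ points. Since $H\le d/\epsilon$, a large enough $C_0(\epsilon)$ makes the total failure probability on the net at most $1/(2V)$.

Otherwise $E$ maps the net into the convex set $\rho_0\mathbb B_\infty+C_0\mathbb B_2$, where $\mathbb B_\infty$ and $\mathbb B_2$ are the unit balls of $\mathbb R^V$. The sphere lies in $1+\kappa$ times the convex hull of the net. So for every unit $u$ we can write $Eu=y+y'$ with $\|y\|_\infty\le(1+\kappa)\rho_0$ and $\|y'\|\le(1+\kappa)C_0$. Then

$$\langle e_v,u\rangle^2\le(1+\kappa)y_v^2+(1+1/\kappa)(y'_v)^2\le\rho^2+(1+1/\kappa)(y'_v)^2.$$

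Summing the excesses proves (A.2). ∎

Fix a table satisfying Lemma 2. It is admissible for large $V$. We need two consequences of (A.2):

$$\sum_v\big(D-\|e_v-x\|^2\big)_+\le C\qquad(x\in\mathbb R^d),\tag{A.3}$$

$$\|E^\top y\|\le\rho\|y\|_1+C\|y\|\qquad(y\in\mathbb R^V).\tag{A.4}$$

The first follows from $\|e_v-x\|^2\ge1-\langle e_v,u\rangle^2$ for a unit $u$ parallel to $x$. The second follows from $|\langle e_v,u\rangle|\le\rho+(\langle e_v,u\rangle^2-\rho^2)_+^{1/2}$ and Cauchy–Schwarz.

### A.3 The Cost of Discarding Small Probabilities

Let $1/\eta$ be a large integer, to be chosen later. Constants $C$ do not depend on $\eta$. Set

$$T=24e^{12/\epsilon}H,\qquad N=\lceil T/(\eta\Phi)\rceil,\qquad h=T/N,\qquad\theta=\eta^3r,\qquad\theta'=\eta^2r.$$

By (4), we have $rT\le C\Phi$ and $h\le\eta\Phi\le\eta T$. Also $\sqrt T/d\le Cr/\sqrt H$. Sums over $t$ below run over $\{0,h,\dots,T-h\}$.

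Fix one position. Write $y$ for its token, $x=e_y$ for its embedding, $z_t=tx+B_t$ for its state and $q(t)$ for its posterior given the whole noisy sequence.

**Lemma 3.** For every text distribution,

$$\frac h2\sum_t\mathbb E\|E^\top q(t)-a(q(t),z_t,t)\|^2\le\Big[(1+\epsilon)^2+C\eta+\frac C{\eta\sqrt H}\Big]\Phi.$$

*Proof.* Define

$$\mu_v(t)=\min\{q_v(t),\theta\},\qquad\bar x_t=\frac{\sum_v\mu_v(t)e_v}{\sum_v\mu_v(t)},\qquad w_t=\frac{\mu_y(t)}{q_y(t)}\le1,\qquad g_t=\frac{z_t}{d+t}.$$

For integrable $\mathcal F_t$-measurable variables $F_v$, conditioning gives

$$\mathbb E[w_tF_y]=\mathbb E\sum_v\mu_v(t)F_v.\tag{A.5}$$

The readout error is $\sum_v\mu_v(e_v-g_t)$. Since $\sum_v\mu_v\le1$, its squared norm is at most

$$\sum_v\mu_v\|\bar x_t-g_t\|^2=\sum_v\mu_v\big(\|e_v-g_t\|^2-\|e_v-\bar x_t\|^2\big).$$

Now $x-g_t=(d\,x-B_t)/(d+t)$. Thus $\|x-g_t\|^2$ has mean $d/(d+t)$ and variance $(4d^2t+2dt^2)/(d+t)^4\le4T/d^2$. By (A.5),

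$$\mathbb E\|E^\top q(t)-a(q(t),z_t,t)\|^2\le\mathbb E[w_tG_t]+\frac{2\sqrt T}d,\qquad G_t:=\frac d{d+t}-\|x-\bar x_t\|^2.\tag{A.6}$$

Let $\mathcal S=\{0,\eta T,2\eta T,\dots,T\}$. Let $\sigma$ be the last $s\in\mathcal S$ with $q_y(s)\le\theta'$, or $-\infty$ if there is none. We use $\sigma$ only in pathwise inequalities, so it need not be a stopping time.

**Times after $\sigma$.** We always have $G_t\le\rho^2+(D-\|x-\bar x_t\|^2)_+$. By (A.3) and (A.5), the second term has $w_t$-weighted expectation at most $C\theta$.

Let $s$ be the last point of $\mathcal S$ not exceeding $t$. If $t\ge\sigma+\eta T$, then $s>\sigma$, so $q_y(s)>\theta'$. At most $1/\theta'$ tokens have $q_v(s)>\theta'$. Hence (A.5) gives

$$\mathbb E[w_t;\ t\ge\sigma+\eta T]\le\theta/\theta'=\eta.$$

The interval $(\sigma,\sigma+\eta T)$ contains at most $2\eta T/h$ sampling times. Therefore

$$h\sum_t\mathbb E[w_tG_t;\ t>\sigma]\le3\eta T\rho^2+C\theta T\le C\eta\Phi.\tag{A.7}$$

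**Times up to $\sigma$.** Put $n=d/D$. For deterministic $s\in\mathcal S$ and $t\le s$, define

$$\bar s=\min\{s,n-d\},\qquad\delta=(\bar s-t)_+,\qquad\hat x=\bar x_t+\frac{z_{t+\delta}-z_t-\delta\bar x_t}{n}.$$

The estimate $\hat x$ is $\mathcal F_s$-measurable. Conditioning on $\mathcal F_s$ and using (A.3) gives

$$\mathbb E\big[(D-\|x-\hat x\|^2)_+;\ q_y(s)\le\theta'\big]\le C\theta'.\tag{A.8}$$

On the other hand,

$$x-\hat x=(1-\delta/n)(x-\bar x_t)-(B_{t+\delta}-B_t)/n,$$

and the Brownian increment is independent of $(x,\bar x_t)$. It follows that

$$\|x-\hat x\|^2=(1-\delta/n)^2\|x-\bar x_t\|^2+\frac{\delta d}{n^2}+\zeta,\qquad\mathbb E\zeta^2\le\frac{16\delta}{n^2}+\frac{2d\delta^2}{n^4}\le\frac{18T}{d^2}.$$

Since $D=d/n$, this rearranges to

$$(1-\delta/n)^2\Big(\frac d{n-\delta}-\|x-\bar x_t\|^2\Big)=D-\|x-\hat x\|^2+\zeta.$$

We have $1-\delta/n\ge D$ and $n-\delta\le n-\bar s+t$. Hence, on the event $\{\sigma=s\}$,

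$$G_t\le\psi_s(t)+\Xi_{s,t},\qquad\psi_s(t):=\frac d{d+t}-\frac d{n-\bar s+t},\tag{A.9}$$

where

$$\Xi_{s,t}=D^{-2}\Big[(D-\|x-\hat x\|^2)_+\mathbf 1\{q_y(s)\le\theta'\}+|\zeta|\Big].$$

By (A.8), $\mathbb E\,\Xi_{s,t}\le C(\theta'+\sqrt T/d)$.

The function $\psi_s$ is nonnegative, nonincreasing and at most $\rho^2$. It vanishes if $s\ge n-d$. Otherwise,

$$\int_0^s\psi_s=d\log\frac{(d+s)(n-s)}{dn}\le d\log\frac{(d+n)^2}{4dn}=2d\log\cosh\big((1+\epsilon)r\big)\le2(1+\epsilon)^2\Phi.$$

The right side of (A.9) is nonnegative, so it also bounds $w_tG_t$. Bound $\Xi_{\sigma,t}$ by the sum of $\Xi_{s,t}$ over the at most $2/\eta$ values $s\ge t$ in $\mathcal S$. This yields

$$h\sum_t\mathbb E[w_tG_t;\ t\le\sigma]\le2(1+\epsilon)^2\Phi+h\rho^2+\frac{CT}\eta\Big(\eta^2r+\frac r{\sqrt H}\Big).$$

Together with (A.6), (A.7) and $rT\le C\Phi$, this proves the lemma. ∎

### A.4 Proof of Theorem 1

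It remains to replace $q$ by $p$. Let $u=(p-\theta)_+-(q-\theta)_+$, coordinatewise. This vector has at most $2/\theta$ nonzero entries, and $\|u\|\le\|p-q\|$. Hence

$$\|u\|_1^2\le\min\{4,\ 2\|p-q\|^2/\theta\}.$$

The two readouts differ by $E^\top u-(\sum_vu_v)g_t$. Using (A.4) and $\|g_t\|^2\le r/\eta+\eta\|g_t\|^4/r$, we obtain

$$\|a(p,z_t,t)-a(q,z_t,t)\|^2\le C\|u\|^2+C(\rho^2+\|g_t\|^2)\|u\|_1^2\le C\eta^{-4}\|p-q\|^2+\frac{C\eta}r\|g_t\|^4.$$

Since $\|g_t\|\le(t+\|B_t\|)/d$, we have $\mathbb E\|g_t\|^4\le Cr^2$ for $t\le T$.

Combine this with Lemmas 1 and 3, using $\|u_1+u_2\|^2\le(1+\epsilon)\|u_1\|^2+(1+1/\epsilon)\|u_2\|^2$. The result is

$$\frac{\mathrm{KL}(P\|R(p))}L\le\Big[(1+\epsilon)^3+C\eta+\frac C{\eta\sqrt H}\Big]\Phi+V^{-2}+C\eta^{-4}H\,\mathcal E_\nu.$$

By (4) and $d\le V$, we have $V^{-2}=o(\Phi)$. Choose $\eta$ small in terms of $\epsilon$, and then $V$ large. The first two terms are then at most $(1+8\epsilon)\Phi$, and both $N$ and $1/\theta$ are $O_\epsilon(d/H)$. Running the argument with $\epsilon/8$ proves the theorem. ∎

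## Appendix B. The Matching Lower Bound

### B.1 Two Cited Results

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $\mathsf h$ denote differential entropy.

**Concavity of entropy power [14].** If $x$ is independent of $\xi$ and has finite second moment, then $s\mapsto\exp\big(\tfrac2d\mathsf h(x+\sqrt s\,\xi)\big)$ is concave on $(0,\infty)$.

**Gaussian convexity [15, Theorem 1].** Let $F$ be convex, with $\mathbb Ee^{\lambda F(\xi)}<\infty$ for all $\lambda>0$. Then $\Psi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda F(\xi)}$, with $\Psi(0)=\mathbb EF(\xi)$, is convex on $\mathbb R$.

### B.2 Hiding a Message from the Loss

Let $U$ be any random variable jointly distributed with a token $y$, and let $z=\tau e_y+B_\tau$ with independent noise and $\tau>0$. Let $\iota(U,z)$ be the log density of their joint law relative to the product of the marginals. Put

$$I=\mathbb E\,\iota=I(U;z),\qquad\chi=\mathbb E\|\Pr(y=\cdot\mid U,z)\|^2\ge1/V.$$

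**Lemma 4.** Suppose $\iota\le H$, $0<\epsilon\le1/4$, $V\ge12/\epsilon$ and $LI\ge4H^2/\epsilon^2$. Then there are distributions $P_j$ on $[V]^L$ and a single predictor $p$ such that

$$\sup_{j,t}\mathcal E_t(P_j,p)\le12\chi,\qquad\inf_R\max_j\mathrm{KL}(P_j\|R)\ge(1-3\epsilon)LI.$$

*Proof.* **A test.** Let $\phi(x)=e^{-x}-1+x$. Gaussian densities are positive, so $\mathbb Ee^{-\iota}=1$ and $\mathbb E\phi(\iota)=I$.

For $x\le H$ and $\lambda\in[0,1]$, we have $\phi(\lambda x)\le\lambda^2H\phi(x)$. For $x\le0$ this follows from the power series. For $x\ge0$ it follows from $x^2/(2+x)\le\phi(x)\le x^2/2$ and $H\ge2$. Therefore $\mathbb Ee^{-\lambda\iota}\le\exp(-\lambda I+\lambda^2HI)$.

Say that $L$ pairs *pass* if their values of $\iota$ sum to more than $(1-\epsilon)LI$. For independent pairs, Chernoff's bound with $\lambda=\epsilon/(2H)$ and Markov's inequality give

$$\Pr_{\rm joint}(\text{fail})\le e^{-\epsilon^2LI/(4H)}\le\frac1V,\qquad\Pr_{\rm product}(\text{pass})\le e^{-(1-\epsilon)LI}.\tag{B.1}$$

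**The distributions.** Let $M=\lceil e^{(1-2\epsilon)LI}\rceil$. Draw independent copies $U^j_\ell$ of $U$ for $j\le M$ and $\ell\le L$, and set

$$P_j=\bigotimes_{\ell=1}^L\Pr(y=\cdot\mid U=U^j_\ell).$$

Let $\hat\jmath(Z_\tau)$ be the smallest $j$ for which the pairs $(U^j_\ell,Z_{\tau,\ell})$ pass, or $1$ if there is none. Under $P_j$, write $q^j$ for the posterior and define

$$\delta_j=\Pr(\hat\jmath\ne j),\qquad\chi_j=\frac1L\sum_\ell\mathbb E\|q^j_\ell(\tau)\|^2.$$

Averaged over the draws $U^j_\ell$, the quantity $\chi_j$ has mean $\chi$. By (B.1), $\delta_j$ has mean at most $1/V+e^{-\epsilon LI}\le2/V$. Fix draws for which the average of $V\delta_j+\chi_j/\chi$ over $j$ is at most $3$. At least $M/2$ indices then satisfy $\delta_j\le6/V$ and $\chi_j\le6\chi$. Retain these distributions, and leave the decoder unchanged.

**The predictor.** For $t<\tau$, predict the uniform distribution on $[V]$. Its squared distance from $q^j_\ell(t)$ is at most $\|q^j_\ell(t)\|^2$, which is a submartingale. So $\mathcal E_t\le\chi_j\le6\chi$.

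For $t\ge\tau$, predict

$$p_\ell(Z_t,t)=\sum_{i=1}^M\Pr\big(\hat\jmath(Z_\tau)=i\mid Z_t\big)\,q^i_\ell(Z_t,t).$$

The weights are Brownian bridge probabilities, so they do not depend on the text distribution. Jensen's inequality gives $\mathcal E_t\le2\delta_j\le12\chi$.

**The divergence.** Pass a sample from $R$ through the Gaussian channel and the decoder. Some retained $j$ is decoded with probability at most $2/M$. Under $P_j$ it is decoded with probability at least $1-6/V$. Data processing gives

$$\mathrm{KL}(P_j\|R)\ge(1-6/V)\log(M/2)-\log2\ge(1-3\epsilon)LI.\qquad∎$$

### B.3 Tokens That Stay Uncertain Together

An arbitrary table may reveal some tokens much earlier than others. We pass to a large subset on which this does not happen. For $y$ uniform on $S\subseteq[V]$, write $I_S(t)=I(y;te_y+B_t)$. The function

$$W_S(t):=e^{2I_S(t)/d}=\frac t{2\pi e}\exp\Big(\frac2d\,\mathsf h\big(e_y+t^{-1/2}\xi\big)\Big)\tag{B.2}$$

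has the form $tF(1/t)$ with $F$ concave, by Costa's theorem. So $W_S$ is concave, and it is continuous at zero with $W_S(0)=1$. In particular, $I_S$ is concave.

**Lemma 5.** Fix $\alpha\in(0,1)$. There is $C=C(\alpha)$ such that, for $V\ge C$ and every admissible table, there are $t>0$ and a set $S$ with $|S|\ge V/(CH^3)$ for which

$$I_S(t)\ge\alpha H-C\log H,\qquad\mathbb E\|q(t)\|^2\le H^C\,V^{\lambda^2\alpha-\lambda(1-\alpha)}\quad(0<\lambda\le1).$$

Here $q(t)$ is the posterior of a single token uniform on $S$.

*Proof.* **A common time.** Let $\bar f_S=|S|^{-1}\sum_{u\in S}f_u$ and $D_v(t)=\mathrm{KL}(f_v\|\bar f_{[V]})$. The function $D_v$ is continuous, and it is nondecreasing by data processing. Convexity of KL and (A.1) give

$$H-Ve^{-t\Delta^2/8}\le D_v(t)\le t\operatorname{diam}(E)^2/2.$$

Hence $D_v(t_v)=\alpha H$ for some $t_v\in[2\alpha H/\operatorname{diam}(E)^2,\ 16H/\Delta^2]$.

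By admissibility, this range is covered by $J\le CH^3$ intervals $[t,t']$ with $t'=(1+1/H)t$. Fix one that contains $t_v$ for all $v$ in a set $A$ of size at least $V/J$.

For any $S\subseteq A$ with $|S|\ge|A|/2$, at every time,

$$I_S=\frac1{|S|}\sum_{v\in S}D_v-\mathrm{KL}(\bar f_S\|\bar f_{[V]}),\qquad0\le\mathrm{KL}(\bar f_S\|\bar f_{[V]})\le\log(2J).$$

Concavity gives $I_S(t)\ge I_S(t')/(1+1/H)\ge I_S(t')-1$. Every such $S$ therefore satisfies

$$\alpha H-\log(2J)-1\le I_S(t)\le\alpha H.\tag{B.3}$$

**Removing isolated tokens.** At time $t$, define for $v\in S$

$$\mathcal H_v(S)=\mathbb E_v\log\sum_{u\in S}\frac{f_u}{f_v},\qquad\mathcal H_0=(1-\alpha)H-\log(2J)-1.$$

The quantity $\mathcal H_v(S)$ increases with $S$. Starting from $A$, delete tokens one at a time as long as some token has $\mathcal H_v<\mathcal H_0$ in the current set.

Suppose the deleted tokens, in order, are $v_1,\dots,v_k$ with $k\ge|A|/2$. Put the uniform prior on them, let $q_i$ be the posterior of $v_i$, and let $Q_i=\sum_{j\ge i}q_j$. The conditional entropy equals

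$$\frac1k\sum_i\mathcal H_{v_i}(\{v_i,\dots,v_k\})+\mathbb E\sum_iq_i\log\frac1{Q_i}.$$

The first term is less than $\mathcal H_0$. The second is at most $\int_0^1\log(1/x)\,dx=1$. But (B.3) shows that the conditional entropy is at least $\log k-\alpha H\ge\mathcal H_0+1$, a contradiction.

So the surviving set $S$ contains more than half of $A$. It satisfies (B.3), and $\mathcal H_v(S)\ge\mathcal H_0$ for every $v\in S$.

**Posterior size.** Given $y=v$, write the observation as $te_v+\sqrt t\,\xi$. Then

$$F(\xi):=-\log(|S|q_v)=\log\frac1{|S|}\sum_{u\in S}\exp\Big(\sqrt t\,\langle e_u-e_v,\xi\rangle-\frac t2\|e_u-e_v\|^2\Big)$$

is convex and Lipschitz. In Chen's theorem, $\Psi(1)=0$ and $\Psi(0)=\mathcal H_v(S)-\log|S|$. Convexity gives $\Psi(-\lambda)\ge(1+\lambda)\Psi(0)$, that is,

$$\log\mathbb E_vq_v^\lambda\le\lambda^2\big(\log|S|-\mathcal H_v(S)\big)-\lambda\mathcal H_v(S)\le\lambda^2(H-\mathcal H_0)-\lambda\mathcal H_0.$$

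Finally, $\mathbb E\|q\|^2=\mathbb Eq_y\le\mathbb Eq_y^\lambda\le(2eJ)^2\,V^{\lambda^2\alpha-\lambda(1-\alpha)}$. ∎

### B.4 Information Shared by Two Noisy Copies

Take $S$ and $t$ from Lemma 5, and put $\tau=t/2$. Let $y$ be uniform on $S$, and let $U$ and $z$ be two observations of $y$ at time $\tau$ with independent noises.

**Lemma 6.** This pair satisfies

$$\iota\le H,\qquad\chi\le H^CV^{\lambda^2\alpha-\lambda(1-\alpha)},\qquad I(U;z)\ge(\alpha-o(1))^2\,\Phi,$$

where the $o(1)$ term tends to zero as $V\to\infty$, uniformly in $d$ and the table.

*Proof.* Bayes' rule gives $e^\iota=|S|\sum_v\Pr(v\mid U)\Pr(v\mid z)\le V$. The sum $U+z$ is sufficient for $y$ and is an observation at time $t$. Lemma 5 therefore bounds $\chi$.

Conditional independence gives $I(U;z)=2I_S(\tau)-I_S(t)$. Concavity of (B.2) gives $W_S(\tau)\ge(1+W_S(t))/2$. Hence

$$I(U;z)=d\log\frac{W_S(\tau)}{\sqrt{W_S(t)}}\ge d\log\frac{1+W_S(t)}{2\sqrt{W_S(t)}}=d\log\cosh\frac{I_S(t)}d\ge\Big(\frac{I_S(t)}H\Big)^2\Phi.\qquad∎$$

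### B.5 Proof of Theorem 2

**Upper bounds.** If $d\ge\epsilon H/2$, apply Theorem 1 with $\epsilon/2$. Otherwise, output a uniformly random sequence. By (4), its error is at most $H\le\Phi/(1-\epsilon/2)\le(1+\epsilon)\Phi$. This proves the upper bound in (a) for small $c$. Taking $\epsilon=1/2$ proves the upper bound in (b).

**Lower bound in (a).** For fixed $\alpha$ and $\epsilon$, Lemma 6 and (4) show that $L\ge C(d+H)$ implies the length condition of Lemma 4.

Assume $\epsilon\le1/4$, and take $\alpha=1-\epsilon$ and $\lambda=\epsilon/2$. Then $\lambda^2\alpha-\lambda(1-\alpha)\le-\epsilon^2/4$, so $12\chi\le V^{-\epsilon^2/5}$ for large $V$.

The distributions of Lemma 4 share one predictor. Any sampler therefore returns the same law for all of them. For every admissible table and every $b\ge V^{-\epsilon^2/5}$, we conclude that

$$K_E(b)\ge(1-3\epsilon)(1-2\epsilon)^2\Phi\ge(1-7\epsilon)\Phi.$$

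Replacing $\epsilon$ by $\epsilon/7$ proves (a).

**Lower bound in (b).** Take $\alpha=\beta/3$, $\lambda=1$ and $\epsilon=1/4$. For large $V$, we have $12\chi\le V^{-1+\beta}$. Lemma 4 gives $K_E(b)\ge\beta^2\Phi/64$.

For the other term, fix a sequence $y^0$. For each sequence $y\ne y^0$, let $P_y=(1-b/2)\delta_{y^0}+(b/2)\delta_y$. The predictor that always returns the tokens of $y^0$ has $\mathcal E_t\le b$ on every $P_y$, by Jensen's inequality.

Any $R$ gives probability at most $2V^{-L}$ to some $y\ne y^0$. For this $y$, using $b\ge1/V$, $L\ge4$ and $H\ge3$,

$$\mathrm{KL}(P_y\|R)\ge\frac b2\Big(LH+\log\frac b4-1\Big)\ge\frac{bLH}4.$$

Averaging the two lower bounds proves (b). ∎

## Appendix C. Proofs of the Comparisons

### C.1 Proof of Theorem 3

Write $\omega=\omega_E(b)$. By definition, $\|E^\top(p-q)\|^2\le\omega(1+\|p-q\|^2/b)$. Apply Lemma 1 with drift $E^\top p$, horizon $T=16H/\Delta^2$, step $h\le T\omega$, and $\nu$ uniform on the sampling times. The error is at most $T\omega+h/2+1/V$.

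Two point masses show that $\omega\ge\Delta^2b/2$, so $T\omega\ge8H/V$. The error is therefore at most $2T\omega$, which is the upper bound.

For the lower bound, replace $p$ and $q$ by the normalized positive and negative parts of $p-q$. This does not decrease the expression defining $\omega$. So there are disjointly supported $\pi_0,\pi_1$ that attain at least $\omega/2$. Let $U$ be a fair bit, $y\sim\pi_U$ and $\tau=1$. Then $\iota\le\log2$.

For any prior $\pi$, Jensen's inequality gives $q_v\le\pi_v\sum_u\pi_uf_v/f_u$. Also $\mathbb E_v[f_v/f_u]=e^{\|e_u-e_v\|^2}\le e^4$. Hence $\mathbb E\|q\|^2\le e^4\|\pi\|^2$, and so

$$\chi\le\tfrac12e^4\|\pi_0-\pi_1\|^2.$$

Let $\delta=\|E^\top(\pi_0-\pi_1)\|$, and project $z$ onto the direction of this vector. The marginal law of the projection is sub-Gaussian with variance proxy $2$. Conditioning on $U$ moves its mean by $\delta/2$. The variational formula for KL gives $I\ge\delta^2/16$.

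Apply Lemma 4 with $\epsilon=1/4$ to the first $L'=\lfloor L\min\{1,b/(12\chi)\}\rfloor$ positions, which is possible for large $L$. Fill the other positions with a fixed token that is predicted exactly. The excess risk is at most $b$, and $K_E(b)\ge L'I/(4L)\ge c\,\omega$. ∎

### C.2 Proof of Corollary 1

Use the pair $(U,z)$ of Lemma 6 with $\alpha=\beta/3$ and $\lambda=1$. At time $\tau$, the $L/2$ pairs $(Z_{\tau,\ell},Z_{\tau,\ell+L/2})$ are independent. They have the joint law of $(U,z)$ under the copying distribution, and the product law under the independent one.

By (B.1), with $L/2$ pairs and $\epsilon=1/4$, the test identifies the distribution with error probability at most $1/V$. Under both distributions, $\mathbb E\|q_\ell(\tau)\|^2\le\chi$. The predictor constructed in Lemma 4, with this test as its decoder, therefore has $\sup_t\mathcal E_t\le2\chi\le V^{-1+\beta}$ on both. ∎

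### C.3 Proof of Proposition 1

We may assume $Vb^2\ge24$. Let $m=\lceil2/b\rceil$ and $k=\lfloor bV/(4m)\rfloor\ge Vb^2/24$. Let $S$ consist of the $km$ tokens with the smallest replacement probabilities. Their total replacement probability is at most $b/4$.

Split $S$ into $k$ blocks of size $m$. For $j\in[k]^L$, let $P_j$ draw position $\ell$ independently and uniformly from block $j_\ell$.

The predictor copies the observed symbol if it lies in $S$, and otherwise returns the uniform distribution on $[V]$. A symbol outside $S$ must be noise. The posterior is then uniform on the block, and the squared error is at most $1/m\le b/2$. The observed symbol lies in $S$ and differs from the true token with probability at most $b/4$. By Jensen's inequality, symbols in $S$ therefore contribute at most $b/2$ to the expected squared error.

This one predictor has excess risk at most $b$ on all $k^L$ distributions. Their supports are disjoint, so any $R$ gives one of them mass at most $k^{-L}$. For that distribution, $\mathrm{KL}(P_j\|R)\ge L\log k$. ∎
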